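# Computing and Sampling Individual Wishart Eigenvalue Laws in Polylogarithmic Time per Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real Wishart matrix with $m$ variables and $n$ observations. Its covariance is arbitrary, and is specified by its $q$ distinct eigenvalues, all in $[1/\kappa,\kappa]$, and their multiplicities. After preprocessing that is nearly linear in $q$, we compute the distribution function of any one ordered eigenvalue to error $\varepsilon$, deterministically, in time polynomial in $\log(mn\kappa/\varepsilon)$. That eigenvalue can be sampled to accuracy $\varepsilon$ at the same cost. For $k$ spikes, the total time is nearly linear in $k$ and polylogarithmic in the dimensions. The pseudo-Wishart case is included. As an application, all expected singular values can be computed together in nearly linear time without Monte Carlo. The results concern marginal laws, not joint laws.

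## Introduction

Let $\mathbf G$ be an $m\times n$ matrix with independent $N(0,\mathbf\Sigma)$ columns, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf W=\mathbf G\mathbf G^T$. In the spiked case, all but $k$ eigenvalues of $\mathbf\Sigma$ equal 1.

Building on (Dumitriu and Edelman 2002) and (Forrester 2024), (Brooks 2024) samples the spiked spectrum from a matrix with $k+1$ diagonals, a form that also appears in (Bloemendal and Virág 2016). Lacking a formula for the law of $\lambda_\ell$, that paper uses samples to fit the expected singular values to data. Each sample costs at least $\min(m,n)$ operations, and accuracy $\varepsilon$ in a mean takes on the order of $\varepsilon^{-2}$ samples.

Exact formulas for ordered eigenvalues are available for complex data (Chiani and Zanella 2020). For real data, most work concerns the extreme eigenvalues. There are Pfaffians for $\mathbf\Sigma=\mathbf I$ (Chiani 2014), for one spike (Mo 2012), and for doubly degenerate $\mathbf\Sigma$ (Wirtz, Kieburg, and Guhr 2015). For general $\mathbf\Sigma$ there are zonal polynomial series (Muirhead 1982), a differential system of rank $2^m$ (Hashiguchi et al. 2013), and an $n$-fold integral (Wirtz, Kieburg, and Guhr 2014). In sublinear time, (Devroye and Hamdan 2023) sample a uniformly chosen eigenvalue of the Gaussian unitary ensemble.

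Here we show that, after one nearly linear pass over the distinct eigenvalues of a positive definite $\mathbf\Sigma$, the law of any single $\lambda_\ell$ can be evaluated or sampled in polylogarithmic time. One algorithm covers outliers, edges and the bulk, with no separation assumption on the spikes.

The proof studies the number of eigenvalues above a threshold. With overwhelming probability this count takes only polylogarithmically many values, so that many moments determine its law. We express the moments through a determinant of order $n$. We then evaluate its logarithmic derivative by solving a contractive integral equation with polylogarithmically many unknowns.

## Preliminaries

We may take $\mathbf\Sigma=\operatorname{diag}(\sigma_i^2)$. Put $\theta_i=\sigma_i^{-2}$, suppose that $\theta_i\in[1/\kappa,\kappa]$, and let $q$ be the number of distinct values. For $0<\varepsilon\le 1/2$, set
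$$M=10mn\kappa/\varepsilon,\qquad L=\log M.$$
The letters $C,c$ denote positive absolute constants that change from line to line. *Polynomially bounded* means at most $M^C$. *Computable* means computable to error $2^{-b}$ in $(bL)^C$ bit operations. Only $b\le L^C$ will be needed.

We use three standard facts.

1. Multiplying each $\sigma_i$ by a factor in $[e^{-\delta},e^\delta]$ changes the law of $\mathbf G$ by at most $C\delta\sqrt{mn}$ in total variation. In particular, inputs may be rounded to $CL$ bits.
2. Except with probability $M^{-2}$, all nonzero eigenvalues lie in $[M^{-C},M^C]$; see (Edelman 1988) for the lower bound. Also $\mathbb P(\lambda_1>M^C)\le e^{-M^3}$. We therefore consider only thresholds $t$ with $t$ and $1/t$ polynomially bounded.
3. After $q(bL)^C$ operations, $\sum_i\log(1-u/\theta_i)$ is computable at points $u$ at distance at least $2^{-b}$ from the $\theta_i$. To do this, store power sums of the $\theta_i$ about the midpoint of each occupied dyadic interval. Given $u$, cover the $\theta_i$ by $O(b+L)$ such intervals, each at least its own length away from $u$, and expand the logarithm (Greengard and Rokhlin 1987).

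Let $N=N(t)$ be the number of eigenvalues above $t$, so that $\lambda_\ell>t$ exactly when $N\ge\ell$. It is also the number of positive eigenvalues of the $n\times n$ matrix
$$\mathbf Y=\mathbf G^T\mathbf G-t\mathbf I=\sum_i\theta_i^{-1}g_ig_i^T-t\mathbf I,$$
where the $g_i$ are independent standard Gaussian vectors. For symmetric $\mathbf U$ in the domain of convergence,
$$\mathbb E\,e^{\operatorname{tr}(\mathbf U\mathbf Y)/2}=\det w(\mathbf U),\qquad w(u)=e^{-tu/2}\prod_i(1-u/\theta_i)^{-1/2}.\tag{1}$$
Define
$$\Psi(u)=u^{(n-1)/2}w(u),\qquad V=2\log\Psi,$$
with cuts along $(-\infty,0]$ and $[\min\theta_i,\infty)$. Notice that $\Psi^{-2}$ is analytic everywhere except at $0$.

## Computing and sampling the law of the $\ell$th eigenvalue

**Theorem 1.** *Let $\mathbf\Sigma$ be given by its $q$ distinct eigenvalues, all in $[1/\kappa,\kappa]$, and their multiplicities. After deterministic preprocessing with $qL^C$ bit operations, each of the following takes $L^C$ bit operations, for any $\ell\le\min(m,n)$:*

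1. *given $t>0$, computing $\mathbb P(\lambda_\ell>t)$ deterministically with error at most $\varepsilon$, and*
2. *drawing a random number that can be coupled with $\lambda_\ell$ to have relative error at most $\varepsilon$ with probability at least $1-\varepsilon$.*

For $k$ spikes we have $q\le k+1$. The proof occupies the rest of this section.

### A determinant for the count

Let $\mathcal C$ be an upward contour that crosses the real axis once, in $(0,\min\theta_i)$, and ends in rays of directions $e^{\pm i\pi/4}$. Its left side, which contains $0$, is labelled $+$. For $\chi$ defined on $\mathcal C$ and $\phi$ analytic near $0$, put
$$\mathcal I\chi(u)=\frac12\Big(\int_{\rm start}^u-\int_u^{\rm end}\Big)\Psi\chi,\qquad
\mathcal B\chi(v)=\frac1{2\pi i}\int_{\mathcal C}\frac{\Psi(u)\,\mathcal I\chi(u)}{u-v}\,du,$$
$$\mathcal D\phi=\Psi^{-1}(\phi/\Psi)'=\Psi^{-2}\phi'+\tfrac12(\Psi^{-2})'\phi .$$
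Let $\mathcal P\phi$ be the principal part of $\mathcal D\phi$ at $0$. It lies in $\mathcal E=\operatorname{span}(u^{-1},\dots,u^{-n})$. The operator $\mathcal P\mathcal B$ is unchanged when $\Psi$ is multiplied by a constant.

**Lemma 2.** *The polynomial $\tau(\mu):=\mathbb E(1-\mu)^{\lfloor N/2\rfloor}$ satisfies $\tau(\mu)^2=\det_{\mathcal E}(1-\mu\mathcal P\mathcal B)$.*

The integral $I_0$ below is that of (Wirtz, Kieburg, and Guhr 2014). Using invariance to treat the other signatures is an idea from (Sato and Shintani 1974).

*Proof.* In this proof we also allow $t=0$ and negative $\theta_i$. First let $n$ be even. Add to $\mathbf Y$ an independent Gaussian orthogonal matrix, which multiplies $w$ by $e^{su^2}$ with $s>0$.

Take $\mathcal C$ to be an upward vertical line to the right of $0$, and $\mathcal C'$ a downward one to the left, with no $\theta_i$ in the closed strip between them. Continue $\Psi$ to $\mathcal C'$ through the upper half-plane. Let $I_p$ be the integral of
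$$\det\big[\Psi(u_a)u_a^{-r}\big]_{a,r=1}^n$$
over $u_1,\dots,u_p$ in order along $\mathcal C$ and $u_{p+1},\dots,u_n$ in order along $\mathcal C'$. We claim that
$$I_p=\sum_jc_{pj}\,\mathbb P(N=j),\tag{2}$$
with constants that depend only on $n,p,j$.

Let $\mathcal Z$ consist of the matrices $\mathbf U=\mathbf O\operatorname{diag}(u_a)\mathbf O^T$ with the $u_a$ on these lines and $\mathbf O$ real orthogonal. It is a vector bundle over a Grassmannian and has no boundary. On it, $d\mathbf U$ is a constant times $\prod_{a<a'}(u_a-u_{a'})\,du\,d\mathbf O$. Dividing by the nonvanishing factors with $a\le p<a'$ leaves a constant multiple of a real volume form, which orients $\mathcal Z$. By (1), $I_p$ is a constant multiple of
$$T(f)=\int_{\mathcal Z}\hat f(\mathbf U)\det\mathbf U^{-(n+1)/2}\,d\mathbf U,\qquad \hat f(\mathbf U)=\int e^{\operatorname{tr}(\mathbf U\mathbf Y)/2}f(\mathbf Y)\,d\mathbf Y,$$
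where $f$ is the density of $\mathbf Y$.

For smooth compactly supported $f$, the transform $\hat f$ decays rapidly on $\mathcal Z$. The holomorphic form $\det\mathbf U^{-(n+1)/2}d\mathbf U$ is invariant under infinitesimal congruences. Stokes' theorem therefore shows that $T$ is independent of the two lines. It also shows that the generalized function $T$ is annihilated by the vector fields generating $\mathbf Y\mapsto\mathbf A\mathbf Y\mathbf A^T$. So $T$ is constant on the nonsingular matrices of each signature.

Subtract these constants, and suppose the remainder is nonzero. Near a point of maximal rank in its support, use two blocks of $\mathbf Y$ and the Schur complement $\mathbf S$ as coordinates. The remainder is supported on $\mathbf S=0$. It is annihilated by the Euler field in $\mathbf S$, which is a smooth combination of the congruence fields. This is impossible, since that field has strictly negative eigenvalues on the derivatives of $\delta(\mathbf S)$. This proves (2) for compactly supported $f$. Smooth cutoffs extend it to our density, because $fe^{\operatorname{tr}(\mathbf Y\operatorname{Re}\mathbf U)/2}$ is a Schwartz function uniformly over $\mathcal Z$.

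Next take $w=(1-u)^{-j/2}(1+\delta u)^{-(n-j)/2}$, for which $N=j$ almost surely. Use the lines $\operatorname{Re}u=1/2$ and $\operatorname{Re}u=-1/(2\delta)$. The integrand is $O(\prod|u_a|^{-3/2})$, so (2) persists at $s=0$. Rescaling the variables on $\mathcal C'$ by $\delta$ leaves the same bound, multiplied by $\delta^{(n-p)(j-p)/2}$. Letting $\delta\to0$ gives $c_{pj}=0$ for $p<j$. Reflection gives the same for $p>j$.

Let $B$ be the skew form on $\mathcal E$ given by
$$B(\chi_1,\chi_2)=\iint_{\mathcal C}\operatorname{sgn}(u'-u)\,\Psi\chi_1(u)\,\Psi\chi_2(u')\,du\,du'=-4\pi i\operatorname{Res}_0(\chi_1\,\mathcal B\chi_2),$$
where the sign refers to order along the path. Let $R$ be the same double integral along $\mathcal C$ followed by $\mathcal C'$. An ordered integral of a determinant of even order is the Pfaffian of such double integrals (de Bruijn 1955). Giving $\mathcal C$ weight $z$, we obtain
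$$\sum_pz^pI_p=\operatorname{Pf}\big(R+(z^2-1)B+(z-1)B'\big),\tag{3}$$
where $B'$, the cross term between the two lines, has rank at most 2.

Let $F_1$ be the termwise primitive of $\Psi\chi_1$ at $0$. It is a series in half-integer powers, so it changes sign around $0$. The endpoint terms in $R$ then cancel, leaving
$$R(\chi_1,\chi_2)=4\pi i\operatorname{Res}_0(F_1\Psi\chi_2).$$
This is a fixed nondegenerate antidiagonal pairing of the principal parts of $w\chi_1$ and $w\chi_2$. Since $w(0)=1$, it follows that $\operatorname{Pf}R$ is nonzero and independent of $w$.

Putting $z=1$ in (3) now gives $c_{pp}=\operatorname{Pf}R$ for every $p$. Thus (3) equals $\operatorname{Pf}R\cdot\mathbb Ez^N$. The Pfaffian is affine in the coefficient of $B'$, while
$$z^N=z^{2\lfloor N/2\rfloor}\big(1+(z-1)1_{N\text{ odd}}\big).$$
A polynomial is uniquely of the form $f_0(z^2)+(z-1)f_1(z^2)$, so
$$\tau(\mu)=\operatorname{Pf}(R-\mu B)/\operatorname{Pf}R.$$
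Since $F_1\Psi$ is analytic at $0$,
$$R(\chi_1,\mathcal P\phi)=4\pi i\operatorname{Res}_0\big(F_1(\phi/\Psi)'\big)=-4\pi i\operatorname{Res}_0(\chi_1\phi).$$
Hence $R^{-1}B=\mathcal P\mathcal B$. For $t>0$, bend the ends of $\mathcal C$ to the right and let $s\to0$.

For odd $n$, apply the even case to $n+1$ observations and an extra variable with $\theta_0=-\delta$. As $\delta\downarrow0$, its count converges to the count for the restriction to $g_0^\perp$, which has the law of $N$. Up to a constant, its $\Psi$ is $\Psi(u)(1+\delta/u)^{-1/2}$. The matrices of $\mathcal P$ and $\mathcal B$ converge, and the limiting $\mathcal P$ has range in $\mathcal E$. ∎

### Contours that work for every covariance

If $n=1$ then $\tau=1$, so assume $n\ge2$. Given $u_*=\rho e^{i\arccos\gamma}$ with $|\gamma|<1$, let $\Gamma$ be the counterclockwise circle $|u|=\rho$. Form the upper half of $\mathcal C$ from the Debye curve of Bessel function theory,
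$$u=\rho e^{a+i\vartheta(a)},\qquad \cos\vartheta(a)=\gamma\,\frac a{\sinh a},\qquad M^{-C}\le|u|\le M^C,\tag{4}$$
with $C$ large. Join its inner end to the positive axis by an arc centered at $0$. Continue its outer end by a ray of direction $e^{i\pi/4}$, and reflect to get the lower half.

Uniformly in $\gamma$, we have $|\vartheta'|\le C$ and $\sin\vartheta\ge c\min(|a|,1)$. The contours cross only at $u_*$ and $\bar u_*$. Writing $r(u)$ for the distance to these two points, we have
$$|u-v|\ge c\,(r(u)+r(v))\qquad(u\in\mathcal C,\ v\in\Gamma).\tag{5}$$

**Lemma 3.** *One can find $u_*$ in $L^C$ operations, with $\rho$, $1/\rho$ and $1/(1-|\gamma|)$ polynomially bounded, such that*
$$|\Psi|\le C|\Psi(u_*)|\ \text{ on }\mathcal C,\qquad |\Psi|\ge c|\Psi(u_*)|\ \text{ on }\Gamma.$$
*Along the rays, $|\Psi|$ decays at exponential rate at least $ct$. These bounds persist when the contours are built from any point within $M^{-C}$ of $u_*$.*

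*Proof.* Put $T(u)=\sum_i\theta_i/|\theta_i-u|^2$. On a circle of radius $\rho$, $\operatorname{Re}V$ is a strictly convex function of $\gamma$ with derivative $\rho(T-t)$. Let $\gamma(\rho)$ minimize it over $|\gamma|\le1-\delta$.

At this minimizer, the radial derivative $\operatorname{Re}(uV')$ is positive for $\rho=M^{-C}$. It is negative for $\rho=M^C$, where $\gamma=1-\delta$. Neither radius depends on $\delta\le1/2$. Take $u_*$ at a zero in between, and take $\delta$ to be a small enough power of $1/M$.

The tangent line inequality gives $\operatorname{Re}V\ge\operatorname{Re}V(u_*)-\delta(\rho t+m)$ on $\Gamma$, which is the second bound.

For the first, the vanishing of the radial derivative gives, up to a constant,
$$V=\sum_iV_i+(t-T(u_*))(\rho\gamma\log u-u),\qquad V_i=\frac{\rho^2\log u-\theta_iu}{|\theta_i-u_*|^2}-\log(\theta_i-u).$$
On (4), the real part of the last term of $V$ is a constant minus $(t-T(u_*))\rho\gamma\,a\coth a$. Minimality gives $(t-T(u_*))\gamma\ge0$, so this is largest at $a=0$.

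Now let $\zeta=u-\rho^2/u-2\rho\gamma\log(u/\rho)$. Direct calculation gives
$$\zeta'=\frac{(u-u_*)(u-\bar u_*)}{u^2},\qquad V_i'=\frac{\theta_i}{|\theta_i-u_*|^2}\,\frac u{\theta_i-u}\,\zeta'.$$
On the full Debye curve, $\operatorname{Re}\zeta=0$. Moreover $\operatorname{Im}\zeta$ tends to $+\infty$ at both ends and is critical only at $u_*$, so it increases with $|a|$. Since $u/(\theta_i-u)$ has positive imaginary part, each $\operatorname{Re}V_i$ decreases with $|a|$.

On the small arc, $\operatorname{Re}V$ varies by at most 1. On the rays, $|V'+t|\le t/4$. This proves the bounds on $\mathcal C$.

In these ranges, the second derivative in $\gamma$ is at least $M^{-C}$. So $\gamma(\rho)$ has a polynomially bounded Lipschitz constant. The same holds for $V$ near $\mathcal C$, and for the value and slope in the tangent line inequality. This proves persistence, and shows that nested bisection finds a suitable point. ∎

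### Concentration of the count

**Lemma 4.** *If $p\ge1$ is an integer with $Cp^2\le n$, then some interval of length $CpL^2$ contains $N(t)$ with probability at least $1-M^{-p^2}$.*

*Proof.* Put $\Lambda_\eta(t)=\log|\det(\mathbf Y-i\eta\mathbf I)|$. We first show that, for polynomially bounded $1/\eta$,
$$\mathbb Ee^{2p\Lambda_0(t)}\cdot\big(\mathbb Ee^{-p\Lambda_\eta(t)}\big)^2\le M^{Cp^2}.\tag{6}$$

The positive moment uses a duality of the kind in (Desrosiers 2009). Expanding (1) in zonal polynomials shows that $\mathbb E\det\mathbf Y^{2p}$ is a constant times the coefficient of the Jack polynomial $P^{(2)}_{((2p)^n)}$ in $\prod_{a\le n}w(u_a)$. By the Cauchy and dual Cauchy identities, this is a constant times the coefficient of $P^{(1/2)}_{(n^{2p})}=\prod_av_a^n$ in $\prod_{a\le2p}w(v_a)^{-2}$. Orthogonality on the circle (Macdonald 1995, VI.10) then gives
$$\mathbb E\det\mathbf Y^{2p}=\prod_{j=0}^{2p-1}\frac{(n+2j)!}{(2j)!}\;\Big\langle\prod_{a=1}^{2p}v_a^{-n}w(v_a)^{-2}\Big\rangle.$$
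The average is over $\Gamma^{2p}$, with probability density proportional to $\prod_{a<a'}|v_a-v_{a'}|^4$. The constant is fixed by the case $m=n$, $\mathbf\Sigma=\mathbf I$, $t=0$, where $\det\mathbf Y$ is a product of independent $\chi^2_1,\dots,\chi^2_n$. By Lemma 3,
$$\mathbb Ee^{2p\Lambda_0}\le\big(n!\,|\Psi(u_*)|^{-2}\big)^{2p}M^{Cp^2}.$$

For the negative moment we follow (Fyodorov and Keating 2003). Write $|\det(\mathbf Y-i\eta\mathbf I)|^{-p}$ as a Gaussian integral over $2p$ vectors, apply (1), and pass to their Gram matrix $\mathbf Q$. This gives
$$\mathbb Ee^{-p\Lambda_\eta}=\frac1{2^{np}\,\Gamma_{2p}(n/2)}\int_{\mathbf Q>0}\det\mathbf Q^{(n-2p-1)/2}\,\det w(i\mathbf J\mathbf Q)\,e^{-\eta\operatorname{tr}\mathbf Q/2}\,d\mathbf Q,$$
where $\mathbf J=\mathbf I_p\oplus-\mathbf I_p$ and $\Gamma_{2p}$ is the multivariate gamma function. The prefactor is at most $n!^{-p}M^{Cp^2}$.

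The matrix $\mathbf J\mathbf Q$ has $p$ positive and $p$ negative eigenvalues $y_a$. Write $\mathbf Q=\mathbf A\operatorname{diag}(|y_a|)\mathbf A^T$ with $\mathbf A\in O(p,p)$. Then $d\mathbf Q=\prod_{a<a'}|y_a-y_{a'}|\,dy\,d\mathbf A$ for a suitable Haar measure. Restricting the gamma integral $\int e^{-x\operatorname{tr}\mathbf Q}d\mathbf Q$ to $|y_a|\le1$ shows that
$$\int e^{-x\operatorname{tr}\mathbf A\mathbf A^T}d\mathbf A\le(Cp)^{Cp^2}x^{-p(2p+1)}.$$

For fixed $\mathbf A$, the integrand is analytic in the ordered variables $u_a=iy_a$. Deform their two half-lines to the two halves of $\mathcal C$, with the small arcs replaced by radial segments to $0$. Then take absolute values, and apply the last bound with $x=\frac\eta2\min_a|\operatorname{Im}u_a|$. Near $0$, the factor $u^{(n-1)/2}$ absorbs the negative powers, because $n\ge Cp^2$. Lemma 3 gives
$$\mathbb Ee^{-p\Lambda_\eta}\le\big(|\Psi(u_*)|^2/n!\big)^pM^{Cp^2},$$
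which proves (6).

Now set $U=(2p)^{-1}\log\mathbb Ee^{2p\Lambda_0}$ and $\Xi=\max(\Lambda_0-U,\,U-\Lambda_\eta,\,0)$. Uniformly over any polynomial range of thresholds,
$$\mathbb Ee^{p\Xi}\le M^{Cp^2},\qquad|\Lambda_0-U|\le\Xi+\Lambda_\eta-\Lambda_0.\tag{7}$$

Choose a polynomially bounded $A\ge2t$ with $\mathbb P(\lambda_1>A)\le e^{-M^3}$, and work on the event $\lambda_1\le A$. Put $s(\vartheta)=A\cos^2(\vartheta/2)$, and write the $n$ eigenvalues of $\mathbf G^T\mathbf G$ as $s(\vartheta_i)$ with $\vartheta_i\in[0,\pi]$. Then $N(s(\vartheta_0))=\sum_i1_{|\vartheta_i|<\vartheta_0}$.

Let $\tilde N(\vartheta_0)$ be this sum with the indicator replaced by its Poisson integral at radius $z=1-M^{-C}$. The cosine series of $\log|\cos\vartheta-\cos\vartheta_i|$ gives
$$\tilde N(\vartheta_0)=\frac{n\vartheta_0}\pi+\int_0^\pi K(\vartheta)\Lambda_0(s(\vartheta))\,d\vartheta,\qquad K(\vartheta)=-\frac2{\pi^2}\sum_{j\ge1}z^j\sin j\vartheta_0\cos j\vartheta.$$
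As $K$ is a combination of two conjugate Poisson kernels, $\int|K|\le CL$ and $|K|\le M^C$.

Take $\eta$ to be a small enough power of $1/M$. Then the region $s\le\eta$ contributes at most 1 to the integral, and $\int|K|(\Lambda_\eta-\Lambda_0)\le1$. On the remaining region, apply (7), Jensen's inequality for the normalized measure $|K|\,d\vartheta$, and Markov's inequality. It follows that $\tilde N(\vartheta_0)$ is within $CpL^2$ of a deterministic number $\nu(\vartheta_0)$, except with probability $M^{-2p^2}$.

Finally let $t=s(\vartheta_0)$. By the first preliminary fact, there is a $\delta\ge M^{-C}$ for which the laws of $N(s(\vartheta_0\pm2\delta))$ are within $1/2$ in total variation. Choose $z$ above so close to 1 that, for $\vartheta=\vartheta_0\pm\delta$,
$$N(s(\vartheta-\delta))-1\le\tilde N(\vartheta)\le N(s(\vartheta+\delta))+1.$$
The total variation bound forces $\nu(\vartheta_0+\delta)-\nu(\vartheta_0-\delta)\le CpL^2$. The same inequalities place $N(t)$ between $\tilde N(\vartheta_0-\delta)-1$ and $\tilde N(\vartheta_0+\delta)+1$. ∎

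### A contractive integral equation

We need a quadrature rule whose cost is polylogarithmic in the frequency. It is a quantitative form of the idea of (Levin 1982).

**Lemma 5.** *Let $S,f$ be polynomials of degree at most $b$ with $b$-bit complex coefficients, and suppose $\operatorname{Re}S\le C$ on $[0,1]$. In $b^C$ operations one can partition $[0,1]$ and find polynomials $f_0,f_1$ on each piece such that $\int_0^xe^Sf=f_0(x)+e^{S(x)}f_1(x)$, up to error $2^{-b}$.*

*Proof.* The case of constant $S$ is trivial. Otherwise approximate the zeros of $S'$ and discard the points within $2^{-Cb}$ of them. Divide what remains into $b^C$ intervals, each shorter than $c/b$ times its distance to the zeros. Rescale one interval to unit length. On the concentric disk of radius 4, $|S'|$ varies by a factor of at most 2.

If $|S'|\le Cb$ there, replace $e^S$ by a Taylor polynomial. Otherwise take
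$$f_1=\sum_{j<J}\Big(-\frac1{S'}\frac d{dx}\Big)^j\frac f{S'}.$$
Cauchy's estimates bound $(e^Sf_1)'-e^Sf$ by $(CJ/|S'|)^J2^{Cb}$. This is small enough when $J$ is a large multiple of $b$ and the cutoff for $|S'|$ is a large multiple of $J$. Finally, replace $f_1$ by a Taylor polynomial. ∎

Applying the lemma again, with phases $S$ and $2S$, evaluates ordered double integrals as well.

From now on use the contours of Lemma 3, and rescale $\Psi$ so that $|\Psi(u_*)|=1$. Let $|\mu|\le M^{-C}$, so that $\tau(\mu)\neq0$. By Lemma 2, for each $x\notin\mathcal C$ there is a unique solution of
$$\chi(u,x)=\frac1{u-x}+\mathcal P\phi(u,x),\qquad\phi(v,x)=\mu\,\mathcal B\chi(v,x).\tag{8}$$
Operators and primes act on the first variable. Both $\mathcal B$ and $\mathcal P$ have skew kernels, so expansion in $\mu$ gives $\phi(v,x)=-\phi(x,v)$. Across $\mathcal C$,
$$\phi_+-\phi_-=\mu\Psi\,\mathcal I\chi,\qquad\mathcal D\phi_+-\mathcal D\phi_-=\mu\chi.\tag{9}$$

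The function $\chi$ can be exponentially large inside $\Gamma$. We remove the large part by the lens and scalar conjugation devices of (Deift and Zhou 1993), whose numerical use was developed in (Olver and Trogdon 2014).

The part $\mathcal C_0$ of $\mathcal C$ inside $\Gamma$ splits the disk into regions $\Omega_+\ni0$ and $\Omega_-$. Put $\alpha=1/(1-\mu)$. Let $h$ equal $1$ on $\Omega_+$, $\alpha$ on $\Omega_-$, and $0$ outside the disk. On $\Gamma$ it takes its value from inside. Define
$$\hat\chi=\chi-h\,\mathcal D\phi.$$

**Lemma 6.** *Suppose $|x|,|v|\le2\rho$, and both points are at distance at least $\delta\in[2^{-b},1]$ from $\mathcal C$. Then $\phi(v,x)$ and $\phi'(v,x)$ are computable and bounded by $(M/\delta)^C$. The same holds for $\hat\chi(v,x)-1/(v-x)$ if $v$ is also at distance at least $\delta$ from $\Gamma$.*

*Proof.* The pole of $\mathcal P\phi$ at $0$ cancels in $\hat\chi$. By (9), $\hat\chi_-=\alpha\hat\chi_+$ on $\mathcal C_0$. The explicit function
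$$\omega(u)=\exp\Big(\frac{\log\alpha}{2\pi i}\int_{\mathcal C_0}\frac{dy}{y-u}\Big)$$
has $\omega_+=\alpha\omega_-$ there. So $\omega\hat\chi$ jumps only on $\Gamma$, and Liouville's theorem gives
$$\omega(u)\hat\chi(u)=\frac{\omega(x)}{u-x}-\frac1{2\pi i}\int_\Gamma\frac{\omega h\,\mathcal D\phi(v)}{v-u}\,dv.\tag{10}$$
The crossings contribute no extra terms. Indeed, $\phi_\pm$ and $\chi$ continue analytically through them, and $\omega$ has only small power singularities.

Let $F=\mathcal I\chi-1_{\mathcal C_0}\phi_+/\Psi$. Its derivative is $\Psi\hat\chi_+$ away from the crossings. Accounting for its two jumps,
$$F(u)=\mathcal I\hat\chi_+(u)+\tfrac12\operatorname{sgn}(u-u_*)\frac{\phi_+}{\Psi}(u_*)-\tfrac12\operatorname{sgn}(u-\bar u_*)\frac{\phi_+}{\Psi}(\bar u_*).\tag{11}$$
By (9), $\mu\Psi F$ equals $(1-\mu)\phi_+-\phi_-$ on $\mathcal C_0$, and $\phi_+-\phi_-$ on the rest of $\mathcal C$. Applying Liouville's theorem separately to $\phi/\omega$ and $\phi'/\omega$ gives
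$$\phi^{(j)}(v)=\frac{\mu\,\omega(v)}{2\pi i}\int_{\mathcal C}\frac{(\Psi F)^{(j)}(u)}{\omega_-(u)(u-v)}\,du,\qquad j=0,1,\tag{12}$$
where $(\Psi F)'=\Psi'F+\Psi^2\hat\chi_+$.

In (11), write $\phi_+(u_*)$ as $\phi(-\rho)$ plus the integral of $\phi'$ along $\Gamma$, and likewise at $\bar u_*$. Composing (10), (11) and (12) then gives a linear equation
$$y=y_0+\mu\mathcal Ty,\qquad y=(\phi,\phi')|_\Gamma,$$
in which only $y_0$ depends on $x$.

*Bounds.* Use the norms $\|y\|_s=\sup r^s|y|$ for $s=1/4$ and $s=1/2$. By Lemma 3, $\Psi$ and $\Psi'$ are polynomially bounded on $\mathcal C$ and decay along the rays. Also $\Psi^{-2}$ is bounded on an annulus of width $M^{-C}$ about $\Gamma$, so its derivative is polynomially bounded on $\Gamma$.

Near a crossing, the Cauchy integrals are controlled by (5) and the estimate
$$\int_0^\infty\frac{(r/r')^{\pm\xi}\,r'^{-s}}{r+r'}\,dr'\le Cr^{-s}\qquad(0\le\xi\le1/8),$$
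where $\xi$ accounts for $\omega$. The two crossings are at least $M^{-C}$ apart. Hence $\|\mathcal T\|_s\le M^C$, and for $|\mu|\le M^{-C}$ we have $\|\mu\mathcal T\|_s\le1/4$ in both norms. Since $\|y_0\|_s\le(M/\delta)^C$, the stated bounds follow from (10) and (12).

*Computation.* Fix a working precision $b'=C(b+L)$. Discard the points within $2^{-Cb'}$ of the crossings, and truncate the rays at length $M^Cb'$. Cut the smooth pieces of the contours into panels whose lengths are a small constant times their distance from $\{0,u_*,\bar u_*\}$. On $\mathcal C$, add $x$ and $v$ to this set. There are $O(b')$ panels.

By (5), the outputs of (10) and (12) continue analytically to fixed enlargements of their target panels, with the same weighted bounds. Chebyshev interpolation of degree $Cb'$ therefore approximates them to error $2^{-b'}$ relative to the input norm. Discarding the region $r\le r_0$ increases neither norm, and changes a function $y$ by at most $r_0^{1/4}\|y\|_{1/4}$ in the norm $\|\cdot\|_{1/2}$. So the discretized iteration stays bounded in the first norm, and $Cb'$ steps approximate $y$ in the second.

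Each step needs single integrals with weight $\Psi^{-2}$, and single or ordered double integrals with weight $\Psi$. For the former, refine the panels geometrically toward $\pm\rho$ and omit arcs of length $2^{-Cb'}$ there. Then $V$, the parametrization and the other factors are analytic on an enlargement of every panel, and bounded by $2^{Cb'}$. They may be replaced by polynomials of degree $Cb'$, and Lemma 5 evaluates the integrals. A final application of (10)–(12) gives the requested values. ∎

### Computing the moments

**Lemma 7.** *The first $j$ Taylor coefficients of $\tau$ can be computed to error $2^{-b}$ in $(jbL)^C$ bit operations.*

*Proof.* Define
$$g(x)=\Psi(x)^{-2}\phi'(x,x),\qquad J(x)=\Big[\hat\chi(v,x)-\frac1{v-x}\Big]_{v=x}.$$
Subscripts $\pm$ denote these functions on $\Omega_\pm$ and their continuations. Expand $1/(u-x)$ in powers of $x$ in (8), and use $\phi(x,x)=0$. Lemma 2 gives
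$$-2\mu\,\frac{\tau'(\mu)}{\tau(\mu)}=\operatorname{tr}\big[\mu\mathcal P\mathcal B(1-\mu\mathcal P\mathcal B)^{-1}\big]=\operatorname{Res}_0\,g_+.$$
We take this residue around the boundary of $\Omega_+$. The integral over $\mathcal C_0$, where $g_+$ is large, must be rewritten.

Put $X(v,x)=\phi(v,x)/(\Psi(v)\Psi(x))$, with subscripts indicating the sides of $\mathcal C$ on which its two arguments lie. By (9) and skew symmetry,
$$\begin{aligned}
\partial_vX_{-+}(v,x)&=\partial_vX_{++}(v,x)-\mu\frac{\Psi(v)}{\Psi(x)}\chi(v,x_+),\\
\partial_xX_{-+}(v,x)&=-\partial_xX_{--}(x,v)-\mu\frac{\Psi(x)}{\Psi(v)}\chi(x,v_-).
\end{aligned}\tag{13}$$
Thus $X_{-+}(v,x)+\mu\log(v-x)$ continues analytically to the diagonal. Here the branch of the logarithm is continuous along $\mathcal C_0$. Call the diagonal value $H(x)$.

The regular part of $\chi$ on the diagonal is $J+hg$. Adding the two equations in (13) gives
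$$H'=g_+-g_--\mu\big(V'+J_++g_++J_-+\alpha g_-\big),$$
or equivalently
$$g_+=\alpha^2g_-+\alpha\mu(V'+J_++J_-)+\alpha H'.$$
Since $g_-$ is analytic in $\Omega_-$, its integral over $\mathcal C_0$ can be moved to $\Gamma$. We obtain the exact formula
$$-4\pi i\,\mu\frac{\tau'(\mu)}{\tau(\mu)}=\int_\Gamma h^2g\,dx+\alpha\mu\int_{\bar u_*}^{u_*}J_+\,dx+\alpha\mu\int_{\bar u_*}^{u_*}J_-\,dx+\alpha\big[\mu V+H\big]_{\bar u_*}^{u_*}.\tag{14}$$
The function $J_\pm$ is analytic throughout $\Omega_\pm$. We may therefore use the two arcs of
$$x=\rho\exp\big(i\vartheta-c\,\big||\vartheta|-\arg u_*\big|\big),\qquad|\vartheta|\le\pi,$$
for its integrals. These stay at distance at least $c\,r(x)$ from both contours.

It remains to control the crossings. The continuations of $\phi_\pm$ and $\chi$ are unchanged by small deformations of the contours. By Lemma 3, we may move a crossing so that a disk of radius $M^{-C}$ about the original $u_*$ lies in the new $\Omega_+$, or else in the new $\Omega_-$. Apply Lemma 6 to these contours. It shows that $g_\pm$ and $J_\pm$ are polynomially bounded on a smaller concentric disk. By (13), so is the gradient of $X_{-+}+\mu\log(v-x)$. The same holds at $\bar u_*$.

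We may consequently omit distances below $2^{-C(b+L)}$ from the integrals in (14). We may also approximate $H$ at a crossing by using two points that close to it, on opposite sides of $\mathcal C$. On the remaining panels, Lemma 6 bounds and evaluates the analytic functions $\phi'(x,x)$ and $J_\pm(x)$. Interpolation and Lemma 5 then show that (14) is computable for $|\mu|=M^{-C}$.

For $|\mu|\le1/(2n)$ we have $|\tau-1|\le1/2$, so $\mu\tau'/\tau$ is analytic and bounded on $|\mu|\le1/(4n)$. A discrete Fourier transform at $C(j+b)$ points of the circle $|\mu|=M^{-C}$, with $C(b+jL)$ bits of precision, gives its first $j$ coefficients. Formal integration and exponentiation give those of $\tau$. ∎

### Completing the proof

Let $Z=\lfloor N/2\rfloor$ and $p=\lceil C_1L^2\rceil$. Lemma 7 computes the moments of $Z$. By Lemma 4, a set $S$ of at most $CpL^2$ consecutive integers around the computed mean contains $Z$, except with probability $M^{-p^2}$. We may take $S\subseteq[0,n]$.

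The Lagrange interpolation polynomials $Q_j$ for $S$ are bounded by $n^{|S|}$ on $[0,n]$. Hence, for $j\in S$ and $C_1$ large enough,
$$|\mathbb EQ_j(Z)-\mathbb P(Z=j)|\le M^{CpL^2-p^2}\le M^{-3}.$$
If $n$ is too small for Lemma 4, take $S=\{0,\dots,n\}$, and there is no error. In either case $O(L^4)$ moments, to $O(L^5)$ bits, give the law of $Z$. This supplies $\mathbb P(\lambda_\ell>t)=\mathbb P(Z\ge\ell/2)$ for every even $\ell$.

For odd $\ell$, add one observation and one variable with variance $M^C$, and let $N^+$ be the new count. Take the Schur complement along the new variable's Gaussian vector. The complementary block has the law of $\mathbf Y$, and its correction is smaller than any prescribed power of $1/M$, except with probability $M^{-2}$. For $\delta=M^{-3}$ this gives a coupling with
$$N(e^\delta t)\le N^+(t)-1\le N(t)$$
outside that event. By the first preliminary fact, the even case applied to $N^+$ gives $\mathbb P(N\ge\ell)$. This proves the first assertion.

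For sampling, divide $[M^{-C},M^C]$ into polynomially many cells with endpoint ratio $1+\varepsilon$. Use the first assertion with error much smaller than $\varepsilon$ divided by the number of cells, which changes $L$ by a constant factor. Draw $CL$ bits of a uniform variable and search for its cell by bisection. The result is the cell found by exact inversion, except with probability $\varepsilon$. This proves Theorem 1. ∎

## Fitting without Monte Carlo

The objective in (Brooks 2024) is the sum of squared differences between the expected singular values $\mathbb E\sqrt{\lambda_\ell}$ and given targets. A Levenberg–Marquardt step needs these expectations and their Jacobian.

**Corollary 8.** *Under the assumptions of Theorem 1, all $\min(m,n)$ expected singular values can be computed deterministically to error $\varepsilon$ in $(q+\sqrt{mn})L^C$ bit operations. Their Jacobian with respect to any $k$ of the $\sigma_i$ can be computed to entrywise error $\varepsilon$ in $k(q+\sqrt{mn})L^C$ bit operations.*

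*Proof.* We have
$$\mathbb E\sqrt{\lambda_\ell}=\int_{\mathbb R}e^s\,\mathbb P(\lambda_\ell>e^{2s})\,ds,$$
and the range $|s|>CL$ is negligible. The probability is the measure of a fixed set under a Gaussian law on $\mathbb R^{mn}$ with variance $e^{-2s}$. It therefore extends analytically in $s$, with modulus at most $\cos(2\operatorname{Im}s)^{-mn/2}$. This is bounded for $|\operatorname{Im}s|\le c/\sqrt{mn}$.

Composite Gaussian quadrature with $\sqrt{mn}\,L^C$ nodes is thus accurate for all $\ell$ at once. At each node, the algorithm of Theorem 1 returns a window of $O(L^4)$ indices. It takes the probabilities to be 1 below the window and 0 above it. Cumulative sums then assemble all the expectations within the stated time.

Differentiating the Gaussian density shows that their second derivatives in each $\sigma_i$ are polynomially bounded. Finite differences with step $M^{-C}$, at a correspondingly smaller error, give the Jacobian. ∎

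## Discussion

For a spiked model, the cost of drawing one prescribed eigenvalue depends on the numbers of variables and observations only through their logarithms. For a general covariance, the same is true once the population eigenvalues have been processed. When $m$ and $n$ are comparable, the costs in Corollary 8 match the size of the output up to logarithmic factors.

These are complexity bounds. The exponent of $L$ has not been optimized, and we have not implemented the algorithm. The banded sampler is likely to be faster at moderate sizes and accuracies. Corollary 8 evaluates the fitting objective and its derivatives, but does not show that an optimizer finds a global minimum.

The restriction to marginal laws enters through Lemma 2. The count at one threshold is invariant under congruence of $\mathbf Y$, while a pair of counts at different thresholds is not. Our method therefore leaves open the joint sampling of several eigenvalues in polylogarithmic time.

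## References

Bloemendal, A., and B. Virág. 2016. "Limits of Spiked Random Matrices II." *Annals of Probability* 44: 2726–69.

Brooks, T. G. 2024. "Sampling Spiked Wishart Eigenvalues." arXiv:2410.05280.

Chiani, M. 2014. "Distribution of the Largest Eigenvalue for Real Wishart and Gaussian Random Matrices and a Simple Approximation for the Tracy–Widom Distribution." *Journal of Multivariate Analysis* 129: 69–81.

Chiani, M., and A. Zanella. 2020. "On the Distribution of an Arbitrary Subset of the Eigenvalues for Some Finite Dimensional Random Matrices." arXiv:2001.00519.

de Bruijn, N. G. 1955. "On Some Multiple Integrals Involving Determinants." *Journal of the Indian Mathematical Society* 19: 133–51.

Deift, P., and X. Zhou. 1993. "A Steepest Descent Method for Oscillatory Riemann–Hilbert Problems." *Annals of Mathematics* 137: 295–368.

Desrosiers, P. 2009. "Duality in Random Matrix Ensembles for All β." *Nuclear Physics B* 817: 224–51.

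Devroye, L., and J. Hamdan. 2023. "A Note on the Exact Simulation of a Random Eigenvalue of a GUE Matrix." arXiv:2304.03741.

Dumitriu, I., and A. Edelman. 2002. "Matrix Models for Beta Ensembles." *Journal of Mathematical Physics* 43: 5830–47.

Edelman, A. 1988. "Eigenvalues and Condition Numbers of Random Matrices." *SIAM Journal on Matrix Analysis and Applications* 9: 543–60.

Forrester, P. J. 2024. "On Efficient Sampling Schemes for the Eigenvalues of Complex Wishart Matrices." arXiv:2401.12409.

Fyodorov, Y. V., and J. P. Keating. 2003. "Negative Moments of Characteristic Polynomials of Random GOE Matrices and Singularity-Dominated Strong Fluctuations." *Journal of Physics A* 36: 4035–46.

Greengard, L., and V. Rokhlin. 1987. "A Fast Algorithm for Particle Simulations." *Journal of Computational Physics* 73: 325–48.

Hashiguchi, H., Y. Numata, N. Takayama, and A. Takemura. 2013. "The Holonomic Gradient Method for the Distribution Function of the Largest Root of a Wishart Matrix." *Journal of Multivariate Analysis* 117: 296–312.

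Levin, D. 1982. "Procedures for Computing One- and Two-Dimensional Integrals of Functions with Rapid Irregular Oscillations." *Mathematics of Computation* 38: 531–38.

Macdonald, I. G. 1995. *Symmetric Functions and Hall Polynomials*. 2nd ed. Oxford University Press.

Mo, M. Y. 2012. "Rank 1 Real Wishart Spiked Model." *Communications on Pure and Applied Mathematics* 65: 1528–1638.

Muirhead, R. J. 1982. *Aspects of Multivariate Statistical Theory*. Wiley.

Olver, S., and T. Trogdon. 2014. "Nonlinear Steepest Descent and Numerical Solution of Riemann–Hilbert Problems." *Communications on Pure and Applied Mathematics* 67: 1353–89.

Sato, M., and T. Shintani. 1974. "On Zeta Functions Associated with Prehomogeneous Vector Spaces." *Annals of Mathematics* 100: 131–70.

Wirtz, T., M. Kieburg, and T. Guhr. 2014. "Limiting Statistics of the Largest and Smallest Eigenvalues in the Correlated Wishart Model." arXiv:1410.4719.

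Wirtz, T., M. Kieburg, and T. Guhr. 2015. "Asymptotic Coincidence of the Statistics for Degenerate and Non-Degenerate Correlated Real Wishart Ensembles." arXiv:1504.03177.
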